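# WORST-CASE BOUNDS FOR COMPUTING PAGERANK FROM EXACT INNER SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner/outer iteration of Gray, Greif and Lau computes PageRank with damping factor $\alpha$ from solves with a smaller damping factor $\beta$. We ask how small the worst-case 1-norm error can be after $k$ exact solves, when each right-hand side is a linear combination of vectors already available. Let $1/2\le\alpha<1$ and $\kappa=(\alpha-\beta)/(1-\alpha\beta)$. If the output is also such a combination, the answer is $\kappa^k\sqrt{1+k\beta(1-\alpha)^3/(1-\beta)^3}$ up to absolute constants, and an over-relaxed iteration attains it. The square root is not inherent in the data. For fixed $0<\beta<\alpha$, an entropy argument shows that every stochastic matrix reproducing $k$ outer steps has the correct PageRank vector to within $O(\kappa^k)$, in any dimension. In the worst case this beats all Krylov-type methods by a factor of order $\sqrt k$. When the inner damping factors are fixed in advance, no output rule improves on $\kappa^k$ by more than a factor $O(\sqrt{\log(k+2)})$.

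**Key words.** PageRank, inner/outer iterations, rational Krylov spaces, lower bounds, relative entropy

**AMS subject classifications.** 65F10, 65C40, 65Y20

## 1. Introduction.

PageRank is the stationary distribution of a surfer who follows a link with probability $\alpha$ and otherwise jumps to a random page. The usual iterations slow down as $\alpha$ approaches 1. Gray, Greif and Lau [11] proposed to replace the problem by a sequence of inner problems with a smaller damping factor $\beta$. With exact inner solves, each outer step contracts the error by $\rho=(\alpha-\beta)/(1-\beta)$. They stress that any solver may be used for the inner problems. This suggests treating the solver as a black box and asking what the best use of $k$ calls to it would be.

In this paper we study that question in the 1-norm, in the worst case over stochastic matrices of all sizes, for $\alpha\ge1/2$. Put

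$$\kappa=\frac{\alpha-\beta}{1-\alpha\beta},\qquad \Delta=k\beta\Big(\frac{1-\alpha}{1-\beta}\Big)^3 .$$

For methods that only form linear combinations of the available vectors, the optimal error has order $\kappa^k\sqrt{1+\Delta}$, uniformly in all parameters (Theorems 3.1 and 3.3). This class includes preconditioned Krylov methods and schemes that vary the inner damping factor adaptively within $[0,\beta]$.

Our main finding is that these methods leave information unused. For fixed $0<\beta<\alpha$, the vectors produced by the original outer iteration already determine PageRank to within $O(\kappa^k)$ (Theorem 4.2). The reason is that two Markov chains with the same data can differ only where their average dissipates relative entropy. If right-hand sides are linear combinations and damping factors are prescribed, this bound is optimal up to a factor of order $\sqrt{\log(k+2)}$ (Theorem 4.3). A weaker lower bound holds for all deterministic algorithms (Proposition 4.4).

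Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 treat linear and nonlinear methods. Section 5 converts the bounds into numbers of solves, and Section 6 concludes.

## 2. The problem of raising the damping factor.

Let $P$ be a stochastic matrix, with weights and self-links allowed, and let $v$ be a probability vector. Write $Q=P^T$; for such matrices "stochastic" refers to columns. The PageRank vector is

$$x=(1-\alpha)F(\alpha),\qquad F(z)=(I-zQ)^{-1}v .$$

Throughout, $1/2\le\alpha<1$, $0\le\beta<\alpha$ and $k\ge1$. Arithmetic is exact, $\|\cdot\|$ is the 1-norm, and $\lesssim$ hides an absolute constant.

An *inner solve* takes a vector $y$ and a damping factor $\beta_s\in[0,\beta]$, and returns $u=(I-\beta_sQ)^{-1}y$ together with $Qu$. For $\beta_s>0$ the second vector equals $(u-y)/\beta_s$. For $\beta_s=0$ the solve is a matrix-vector product.

In a *span method*, each $y$ is a linear combination of $v$ and the vectors returned so far. The method is *linear* if its output is such a combination too. Coefficients may depend on the data in any way. Thus flexible GMRES with these preconditioners is linear, as are Quadratic Extrapolation [13] and the outer iteration of [11].

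For a list $Z=(z_1,\dots,z_m)$ of points of $[0,1)$, put $q(\lambda)=\prod_s(1-z_s\lambda)$ and

$$\mathcal U(Z)=\{p(Q)q(Q)^{-1}v:\ \deg p<m\}.$$

By induction, the solutions $u$ seen by a span method lie in $\mathcal U(\beta_1,\dots,\beta_k)$, and the output of a linear method lies in $\mathcal U(0,\beta_1,\dots,\beta_k)$. By partial fractions, $\mathcal U(Z)$ is spanned by the vectors $Q^j(I-z_sQ)^{-j-1}v$ with $j$ below the multiplicity of $z_s$. These are Taylor coefficients of $F$. Hence, for any linear map $T$,

$$T\,\math.U(Z)=0\iff TF(z)\text{ vanishes on }Z\text{, with multiplicities.}\tag{2.1}$$

For a Fourier series $f=\sum f_tz^t$, put $\|f\|_W=\sum|f_t|$ and $\|f\|_2^2=\sum|f_t|^2$. If $f$ is a power series, then $\|f(Q)\|\le\|f\|_W$. We also use

$$\epsilon=1-\alpha,\qquad \gamma=\frac{1+\beta}{1-\beta},\qquad K=\frac{k\beta}{(1-\beta)^3},\qquad b(z)=\frac{z-\beta}{1-\beta z},$$

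so that $\kappa=b(\alpha)$ and $\Delta=K\epsilon^3$. Writing $b(e^{i\theta})=e^{i\psi(\theta)}$ and $\nu=2-2\cos\theta$, we have

$$\gamma-\psi'=\frac{\gamma\beta\nu}{(1-\beta)^2+\beta\nu},\qquad |\psi''|=\frac{2\beta(1-\beta^2)|\sin\theta|}{|1-\beta e^{i\theta}|^4}.\tag{2.2}$$

The inner/outer scheme was developed further in [1, 9], and a similar reduction for Markov decision processes appears in [12]. Extrapolation from smaller damping factors was proposed in [4]. These works analyze particular algorithms. Lower bounds for forward evaluations, our case $\beta=0$, are given in [3, 10] for restricted classes of iterations and in [6] for general matrices.

The number $\kappa$ itself is classical: it is the optimal asymptotic factor for an iteration matrix with spectrum in the relevant disc [7]. Park and Ryu [15] found exactly optimal fixed-point and proximal methods in Hilbert spaces, with geometric weights like those of Algorithm 1 below. Neither theory gives dimension-free 1-norm bounds, because $\|b^k\|_W$ grows like $\sqrt k$ [8]. Szehr and Zarouf [17] showed that the coefficients of $(1-z^2)b^k$ are $O(k^{-1/2})$ and exploited this by duality. Theorem 3.3 borrows their device. For fixed $\alpha$ and $\beta$, the order $\sqrt k\,\kappa^k$ can be deduced from these two estimates; Section 3 adds the sharp uniform bound and an algorithm attaining it. We know of no earlier form of Theorems 4.2 and 4.3.

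## 3. Linear outer methods.

Put $\omega=1+\kappa\beta=(1-\beta^2)/(1-\alpha\beta)$. Algorithm 1 over-relaxes the outer iteration of [11] by the factor $\omega$, and keeps one extra vector $m$ for a final correction.

ALGORITHM 1. *Over-relaxed inner/outer iteration.*

1. $\hat x\leftarrow0$, $\ m\leftarrow0$, $\ r\leftarrow(1-\alpha)v$
2. **repeat** $k$ times
   - solve $(I-\beta Q)u=r$
   - $\hat x\leftarrow\hat x+\omega u$, $\ m\leftarrow\kappa^2m+\omega u$
   - $r\leftarrow(1-\omega)r+\omega(\alpha-\beta)Qu$
3. **return** $\hat x-\alpha\kappa m$

### 3.1. Convergence of the over-relaxed iteration.

**THEOREM 3.1.** *For every $P$ and $v$, the error of Algorithm 1 is $\lesssim\kappa^k\sqrt{1+\Delta}$.*

*Proof.* The vector $r$ is the residual of $\hat x$, and each step multiplies it by $\kappa b(Q)$. Since $b(z)-\kappa=\omega(z-\alpha)/(1-\beta z)$, the final $m$ is obtained by applying to $v$ the following function of $Q$:

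$$\frac{\epsilon\omega\kappa^{k-1}}{1-\beta z}\sum_{j<k}\kappa^{k-1-j}b^j=\epsilon\kappa^{k-1}\,\frac{b^k-\kappa^k}{z-\alpha}.$$

The error is therefore $f(Q)v$, where

$$f(z)=\epsilon\kappa^k\Big(\frac{b^k}{1-\alpha z}+\alpha\,\frac{b^k-\kappa^k}{z-\alpha}\Big).$$

On the unit circle, $1/(z-\alpha)$ has only negative Fourier modes, and

$$\frac{\epsilon}{1-\alpha z}+\frac{\epsilon\alpha}{z-\alpha}=(1+\alpha)\frac{\lambda}{\lambda+\nu},\qquad\lambda=\frac{\epsilon^2}{\alpha}.$$

So $f$ consists of the nonnegative modes of $(1+\alpha)\kappa^kb^k\lambda/(\lambda+\nu)$. With $G_\mu=\mu^2/(\mu+\nu)^2$, this gives

$$\|f\|_W\le2\kappa^k\lambda\int_\lambda^\infty\|b^kG_\mu\|_W\,\frac{d\mu}{\mu^2}.\tag{3.1}$$

For $\ell\ge1$ we have $\sum_t(\ell^2+(t-\gamma k)^2)^{-1}\le5/\ell$. The Cauchy–Schwarz inequality and Parseval's identity then give, for smooth $h$,

$$\|h\|_W^2\le\frac5\ell\big(\ell^2\|h\|_2^2+\|\partial_\theta h-i\gamma kh\|_2^2\big).$$

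Take $h=b^kG_\mu$ and put $\bar\mu=\min(\mu,1)$. By (2.2), $k|\psi'-\gamma|\le2K\nu$. From $\nu\ge4\theta^2/\pi^2$ on $[-\pi,\pi]$ and $|\nu'|\le2\sqrt\nu$ we get

$$\|G_\mu\|_2^2\lesssim\bar\mu^{1/2},\qquad\|\nu G_\mu\|_2^2\lesssim\bar\mu^{5/2},\qquad|\partial_\theta G_\mu|\le2\bar\mu^{-1/2}G_\mu .$$

The choice $\ell=\bar\mu^{-1/2}+K\bar\mu$ yields $\|b^kG_\mu\|_W^2\lesssim1+K\mu^{3/2}$. Substituting in (3.1),

$$\|f\|_W\lesssim\kappa^k(1+\sqrt K\lambda^{3/4})\lesssim\kappa^k\sqrt{1+\Delta}.\qquad\square$$

### 3.2. A matching lower bound.

Choosing $\beta$ dynamically is suggested in [11] as future work. When exact solves are counted, lowering it never improves the best available approximation, on any graph.

**PROPOSITION 3.2.** *For every $P$, $v$ and $\beta_1,\dots,\beta_k\in[0,\beta]$, the distance from $x$ to $\mathcal U(0,\beta_1,\dots,\beta_k)$ is at least its distance to $\mathcal U(0,\beta,\dots,\beta)$.*

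*Proof.* Let $q=\prod_s(1-\beta_sz)$. The errors attainable from the first space are the vectors $f(Q)v$ with

$$f=\frac{p}{(1-\alpha z)q},\qquad\deg p\le k+1,\qquad p(1/\alpha)=\epsilon\,q(1/\alpha).$$

Multiplying $f$ by

$$\prod_s\frac{\alpha-\beta}{\alpha-\beta_s}\cdot\frac{1-\beta_sz}{1-\beta z}$$

gives an error attainable from the second space. Each factor has nonnegative coefficients, with sum $\frac{\alpha-\beta}{1-\beta}\cdot\frac{1-\beta_s}{\alpha-\beta_s}\le1$. $\square$

**THEOREM 3.3.** *Let $P$ be a sufficiently long directed cycle, and let $v$ be concentrated on one page. Every linear method with $k$ inner solves has error $\gtrsim\kappa^k\sqrt{1+\Delta}$, even if it chooses $\beta_s\in[0,\beta]$ adaptively.*

*Proof.* By Proposition 3.2 it suffices to bound the distance $d$ from $x$ to $\mathcal U(0,\beta,\dots,\beta)$. Let the cycle have length $N$. Let $\phi$ be a real polynomial of degree less than $N$, divisible by $z(z-\beta)^k$. Its coefficients define a functional that maps $F(z)$ to $\phi(z)/(1-z^N)$. By (2.1), $d\ge\epsilon|\phi(\alpha)|/\max_t|\phi_t|$.

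Let $g$ have real coefficients and be analytic on the closed disc. Such polynomials approximate $zb^kg$ in $\|\cdot\|_W$. For large $N$ we thus have

$$d\gtrsim\frac{\epsilon\kappa^k|g(\alpha)|}{\sup_t|(b^kg)_t|}.\tag{3.2}$$

For $g=(1-\alpha z)^{-2}$, the denominator is at most the mean of $|g|$ on the circle, which is $(1-\alpha^2)^{-1}$. Hence $d\gtrsim\kappa^k$.

Now suppose $\beta>0$ and take $g=(1-z^2)(1-\alpha z)^{-4}$. Then $g(\alpha)\gtrsim\epsilon^{-3}$, and $|\partial_\theta g|\lesssim(\epsilon+\theta)^{-4}$ on $[0,\pi]$. Since $\epsilon\le1-\beta$, (2.2) gives

$$k|\psi''(\theta)|\ge2K\sin\theta\,(1+\theta/\epsilon)^{-4}.$$

Van der Corput's lemma [16, Chapter VIII] states that $|\int e^{i\Phi}|\le8M^{-1/2}$ over any interval on which the real phase satisfies $|\Phi''|\ge M$. Applied to $J(\theta)=\int_\epsilon^\theta e^{i(k\psi(\vartheta)-t\vartheta)}d\vartheta$, it gives

$$|J(\theta)|\lesssim K^{-1/2}\epsilon^{-2}(\epsilon+\theta)^2\big((\sin\theta)^{-1/2}+\epsilon^{-1/2}\big).$$

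As $g(\pm1)=0$, integration by parts yields, for every $t$,

$$|(b^kg)_t|\le\frac1\pi\int_0^\pi|J|\,|\partial_\theta g|\,d\theta\lesssim K^{-1/2}\epsilon^{-7/2}.$$

By (3.2), $d\gtrsim\kappa^k\sqrt{K\epsilon^3}=\kappa^k\sqrt\Delta$. $\square$

## 4. Nonlinear outer methods.

We now let the output be any function of the data. Algorithm 2 collects the vectors of the original outer iteration, started from zero and rescaled, and then fits a Markov chain to them. Fitting a consistent instance is a standard device in information-based complexity [18]. The work lies in showing that all consistent chains have nearly the same PageRank vector.

ALGORITHM 2. *PageRank of a fitted chain.*

1. $y_1\leftarrow v$
2. **for** $j=1,\dots,k$: solve $(I-\beta Q)u_j=y_j$ and set $y_{j+1}\leftarrow Qu_j$
3. find any stochastic $Q'$ with $Q'u_j=y_{j+1}$ for $j=1,\dots,k$
4. **return** $(1-\alpha)(I-\alpha Q')^{-1}v$

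Line 3 is a linear program, and it is feasible because $Q$ solves it.

The next two theorems concern stochastic matrices $\bar Q\pm D$. Put

$$a_t=\bar Q^tv,\qquad s_t=Da_t,\qquad s(z)=\sum_{t\ge0}s_tz^t .$$

Since $|D|\le\bar Q$ entrywise, $\|s_t\|\le1$. By the resolvent identity, the PageRank vectors of $\bar Q\pm D$ and $\bar Q$ satisfy

$$x_\pm-\bar x=\pm\alpha\epsilon\,\big(I-\alpha(\bar Q\pm D)\big)^{-1}s(\alpha).\tag{4.1}$$

### 4.1. Convergence of the fitted chain.

Bounding total variation by entropy increments is a familiar idea for random walks; see [2]. We need the following form of it.

**PROPOSITION 4.1.** *Let $\bar Q\pm D$ be stochastic, and let $a,w$ be probability vectors with $a\le\Gamma w$. There are numbers $d_t\ge0$ such that*

$$\|D\bar Q^ta\|\le d_t+\Gamma\|D\bar Q^tw\|\quad(t\ge0),\qquad\sum_td_t^2\le2\log\Gamma .$$

*Proof.* Consider the channel that sends state $j$ to the pair $(i,\pm)$ with probability $\frac12(\bar Q\pm D)_{ij}$. With input $a$, the state $i$ has law $\bar Qa$, and the sign has conditional mean $\xi_i=(Da)_i/(\bar Qa)_i$. Define $\xi_i'$ in the same way from $w$. Sums below run over the support of $\bar Qa$.

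The data-processing inequality, the chain rule and Pinsker's inequality [5] give

$$\tfrac12d_0^2:=\mathrm{KL}(a\,\|\,w)-\mathrm{KL}(\bar Qa\,\|\,\bar Qw)\ge\tfrac12\sum_i(\bar Qa)_i(\xi_i-\xi_i')^2 .$$

Since $\bar Qa\le\Gamma\bar Qw$,

$$\|Da\|\le\sum_i(\bar Qa)_i|\xi_i-\xi'_i|+\sum_i(\bar Qa)_i|\xi_i'|\le d_0+\Gamma\|Dw\|.$$

Apply this to $\bar Q^ta\le\Gamma\bar Q^tw$ for each $t$. The entropy differences telescope, and $\mathrm{KL}(a\,\|\,w)\le\log\Gamma$. $\square$

**THEOREM 4.2.** *Let $0<\beta<\alpha$. For every $k$, $n$, $P$ and $v$, the error of Algorithm 2 is at most $C\kappa^k$, where $C$ depends only on $\alpha$ and $\beta$.*

*Proof.* Constants in this proof depend on $\alpha$ and $\beta$. The error is at most 2, so we may assume that $k$ is large.

Put $\bar Q=(Q+Q')/2$ and $D=(Q-Q')/2$. Then $Du_j=0$ and $u_j=\bar Q^{j-1}(I-\beta\bar Q)^{-j}v$. By (2.1), $s=b^kg$ with $g$ analytic in the unit disc. By (4.1), the error is at most $2\|s(\alpha)\|=2\kappa^k\|g(\alpha)\|$. We must show that $\|g(\alpha)\|\le C$.

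For $z=e^{-\delta+i\theta}$ with small $\delta\ge0$ and $|\theta|\le\pi$, Taylor expansion and (2.2) give

$$\log|b(z)|=-\delta\psi'(\theta)+O(\delta^2),\qquad c_1\theta^2\le\gamma-\psi'(\theta)\le C_1\theta^2,\tag{4.2}$$

with $c_1>0$. On $|z|=e^{-1/k}$ we have $\|s(z)\|\le2k$ and $|b|^{-k}\le C$. The maximum principle for $g$ therefore gives

$$\|s(z)\|\le Ck\,|b(z)|^k\qquad(|z|\le e^{-1/k}).\tag{4.3}$$

*Step 1: a square-sum bound.* We claim that for $k^{2/3}\le m\le\gamma k$,

$$\sum_{0\le t\le\gamma k-m}\|s_t\|^2\le C\log(2\gamma k/m).\tag{4.4}$$

We apply Proposition 4.1 with a time average of the $a_t$ that $D$ almost annihilates. Put

$$L=\lceil2\pi^2C_1\sqrt k\,\rceil,\qquad\theta_0=\min\big(1,\sqrt{m/(4C_1k)}\big).$$

Let $\vartheta$ be the sum of two independent uniform variables on $[-\theta_0/2,\theta_0/2]$. For $|j|\le L$ define

$$p_j=4^{-L}\binom{2L}{L+j}\,\mathbb Ee^{ij\vartheta}=4^{-L}\binom{2L}{L+j}\Big(\frac{\sin(j\theta_0/2)}{j\theta_0/2}\Big)^2\ge0 .$$

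Then $p_0\ge1/(2L+1)$ and $\Gamma:=\sum_jp_j/p_0\le C/\theta_0$. Take $a=a_L$ and $w=\sum_jp_ja_{L+j}/\sum_jp_j$. For $t\ge L$, Proposition 4.1 gives

$$\|s_t\|\le d_{t-L}+(2L+1)\Big\|\sum_jp_js_{t+j}\Big\|,\qquad\sum_td_t^2\le C\log(2\gamma k/m).\tag{4.5}$$

On the circle $z=e^{-\delta+i\theta}$ with $\delta=k^{-1/2}$, Cauchy's formula reads

$$\sum_jp_js_{t+j}=\frac1{2\pi}\,\mathbb E\int_{-\pi}^{\pi}s(z)z^{-t}\Big(\frac{(1+\zeta)^2}{4\zeta}\Big)^Ld\theta,\qquad\zeta=ze^{-i\vartheta}.$$

Let $\theta'\in[0,\pi]$ be the angular distance between $\theta$ and $\vartheta$. Then

$$\Big|\frac{(1+\zeta)^2}{4\zeta}\Big|=1+\sinh^2\frac\delta2-\sin^2\frac{\theta'}2\le\exp\Big(\delta^2-\frac{\theta'^2}{\pi^2}\Big).$$

Also $\theta^2\le2\theta_0^2+2\theta'^2$, so $C_1k\delta\theta^2\le\delta m/2+L\theta'^2/\pi^2$. By (4.2) and (4.3), for $t\le\gamma k-m$ the integrand has norm at most

$$Ck\exp\big(-\delta(\gamma k-t)+\delta m/2\big)\le Ck\exp(-k^{1/6}/2).$$

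The second term in (4.5) thus contributes $O(1)$ to (4.4).

For $t<L$, Cauchy's estimate on $|z|=1/2$ gives $\|s_t\|\le Ck\,2^L\max_{|z|=1/2}|b|^k$. This is exponentially small in $k$, and (4.4) follows.

*Step 2: evaluation at $\alpha$.* By Cauchy's formula,

$$\epsilon^2g(\alpha)=\sum_{t\ge0}f_ts_t,\qquad f_t=\frac1{2\pi i}\oint\frac{(1-z)^2z^t}{b(z)^k(z-\alpha)}\,dz,$$

where the contour is any circle about 0 with radius in $(\alpha,1)$. Take the radius $e^{-1/m}$ with $m\ge k^{2/3}$. Parseval's identity and (4.2) give

$$\sum_t|f_t|^2e^{2(t-\gamma k)/m}\le C\int_{-\pi}^\pi\Big(\frac1m+|\theta|\Big)^4e^{-2c_1k\theta^2/m}d\theta\le C\Big(\frac mk\Big)^{5/2}.\tag{4.6}$$

For $t>\gamma k-k^{2/3}$, use $\|s_t\|\le1$ and (4.6) with $m=k^{2/3}$. By Cauchy–Schwarz, these terms contribute at most $C(m/k)^{5/4}\sqrt m=Ck^{-1/12}$ to $\sum|f_t|\|s_t\|$.

Split the remaining terms into blocks $\gamma k-2m<t\le\gamma k-m$, where $m=2^lk^{2/3}\le\gamma k$ and $l=0,1,\dots$. By (4.4) and (4.6), a block contributes at most

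$$C(m/k)^{5/4}\sqrt{\log(2\gamma k/m)}.$$

The sum over $l$ is bounded, so $\|g(\alpha)\|\le C$. $\square$

### 4.2. A lower bound for arbitrary output rules.

A cycle is no obstacle to a nonlinear method, since the data reveal its links. We use walks on binary strings instead.

**THEOREM 4.3.** *Fix $\beta_1,\dots,\beta_k\in[0,\beta]$ in advance. Every span method with these damping factors, whatever its output rule, has worst-case error*

$$\gtrsim\frac{\kappa^k}{\sqrt{\log(2+\gamma k\epsilon)}}.$$

*Proof.* We construct two chains that give the same answers but have distant PageRank vectors.

*Step 1: a signal.* Let $B=\prod_s(z-\beta_s)/(1-\beta_sz)$. Then $B(\alpha)\ge\kappa^k$, and $|B'|\le\gamma k$ on the unit circle. The function $f^*=\epsilon^{3/2}B(1-\alpha z)^{-2}$ satisfies

$$\|f^*\|_2<1,\qquad\|(1-z)f^*\|_2\le2\epsilon,\qquad\|(f^*)'\|_2\le\gamma k+2/\epsilon .$$

Approximating it by polynomials, we obtain a real polynomial $f$ that vanishes on $(\beta_1,\dots,\beta_k)$, with multiplicities, and satisfies

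$$\|f\|_2\le1,\quad\|(1-z)f\|_2\le3\epsilon,\quad\sum_t(t+1)f_t^2\le\gamma k+\frac4\epsilon,\quad f(\alpha)\ge\frac{\kappa^k}{5\sqrt\epsilon}.\tag{4.7}$$

Take a large $N>\deg f$, and let $\zeta=(\zeta_0,\dots,\zeta_{N-1})$ be uniform on $\{\pm1\}^N$. Put

$$X_{t,j}=\sum_{j\le l<N}f_{t+l}\zeta_l,\qquad X_t=X_{t,0},\qquad p=3+\log(1+\gamma k\epsilon).$$

Since $X_t=0$ for $t\ge N$, convexity gives

$$\max_t|X_t|^p\le p\sum_t|X_t|^{p-1}|X_t-X_{t+1}|.$$

By Khintchine's inequality, the $L^p$ norm of a Rademacher sum is at most $\sqrt p$ times its $L^2$ norm. By (4.7), we have $\mathbb EX_t^2\le1$, $\sum_t\mathbb EX_t^2\le\gamma k+4/\epsilon$ and $\mathbb E(X_t-X_{t+1})^2\le9\epsilon^2$. Hölder's inequality now yields

$$\mathbb E\max_t|X_t|^p\le3p^{1+p/2}(\gamma k\epsilon+4),\qquad\text{so}\qquad\mathbb E\max_t|X_t|\lesssim\sqrt p .$$

Let $\chi$ be the indicator that $|X_{t,j}|\le\Lambda$ for all $t\ge1$ and $j\ge0$. It depends only on $\zeta'=(\zeta_0,\dots,\zeta_{N-2})$. As $j$ decreases, $\max_t|X_{t,j}|$ is a submartingale. By Doob's inequality we can choose $\Lambda\lesssim\sqrt p$ with $\Pr(\chi=0)\le1/16$.

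*Step 2: the chains.* The pages are the strings in $\{\pm1\}^N$. We identify vectors with their densities relative to the uniform distribution. For bits $\xi,\eta$, let $\bar Q\pm D$ move from $(\xi,\zeta')$ to $(\zeta',\eta)$ with probability $\frac12(1\pm\chi(\zeta')\xi\eta)$. On densities,

$$(\bar Qh)(\zeta)=\tfrac12\sum_{\xi}h(\xi,\zeta'),\qquad(Dh)(\zeta)=\tfrac12\chi\,\zeta_{N-1}\sum_\xi\xi\,h(\xi,\zeta').$$

In particular $\bar Q1=1$ and $D1=0$. Define the stopped sums

$$Y_t=\sum_lf_{t+l}\zeta_l\,\mathbf 1\big[\,|X_{t,j}|\le\Lambda\text{ for all }j>l\,\big].$$

They have mean zero and satisfy $|Y_t|\le\Lambda+1$. So $v=1+Y_0/(\Lambda+2)$ is a positive probability density. Shifting indices gives

$$Y_t(\xi,\zeta')=Y_{t+1}(\zeta)+f_t\,\xi\,\mathbf 1\big[\,|X_{t+1,j}(\zeta)|\le\Lambda\text{ for all }j\ge0\,\big].$$

Hence $\bar QY_t=Y_{t+1}$ and $DY_t=f_t\chi\zeta_{N-1}$, and therefore

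$$s(z)=\frac{f(z)}{\Lambda+2}\,\chi\zeta_{N-1}.$$

By (2.1), $D$ annihilates every solution that a span method sees when it is run on $\bar Q$. The method thus receives identical answers from $\bar Q$ and $Q_+=\bar Q+D$.

*Step 3: the distance.* Let $(Z_t)_{t\in\mathbb Z}$ be the chain $Q_+$ with its uniform stationary law, and let $\eta_t$ be the last bit of $Z_t$. Then

$$h:=(I-\alpha Q_+)^{-1}(\chi\zeta_{N-1})=\mathbb E\Big[\sum_{j\ge0}\alpha^j\chi(Z_{-j})\eta_{-j}\ \Big|\ Z_0\Big].$$

The bits $\eta_{-j}$ with $j<N$ are the coordinates of $Z_0$. By Khintchine's inequality, $\sum_{j<N}\alpha^j\eta_{-j}$ has $L^1$ norm at least $3^{-1/2}$ times its $L^2$ norm.

The value $\chi(Z_t)$ is determined by $Z_{t-1}$, and when it vanishes $\eta_t$ is a fresh fair bit. So the variables $(1-\chi(Z_t))\eta_t$ are martingale differences, each of variance at most $1/16$. For large $N$, it follows that

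$$\|h\|\ge\sqrt{\frac{1-\alpha^{2N}}{3(1-\alpha^2)}}-\frac1{4\sqrt{1-\alpha^2}}-\frac{\alpha^N}\epsilon\gtrsim\epsilon^{-1/2}.$$

By (4.1) and (4.7), $\|x_+-\bar x\|\gtrsim\kappa^k/\sqrt p$. The common output is at least half this distance from one of the two vectors. $\square$

### 4.3. Arbitrary right-hand sides.

Without the span restriction we obtain a weaker bound. The proof adapts the resisting oracle of Nemirovsky and Yudin [14] to stochastic matrices.

**PROPOSITION 4.4.** *Consider a deterministic algorithm that makes $k$ inner solves, with arbitrary right-hand sides and adaptively chosen $\beta_s\in[0,\beta]$. For every integer $j\ge1$, the supremum of its error over $n$, $P$ and $v$ is at least*

$$\alpha\Big(\alpha\,\frac{\alpha^j-\beta^j}{1+\beta^j}\Big)^k .$$

*Proof.* Let $N$ be even, $p=1/(1+\beta^j)$, and $e\in\mathbb R^N$ the vector of ones. There is one source page, which carries $v$. Stage $s\le k$ consists of blocks $V_{s,0},\dots,V_{s,j}$ of $N$ pages each. A last block $V_{k+1,0}$ consists of $N$ absorbing pages.

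The transitions depend on vectors $\sigma_s\in[-1,1]^N$ orthogonal to $e$. The source enters $V_{1,0}$ with law $(e+\sigma_1)/N$. Within a stage, $V_{s,0}$ maps to $V_{s,1}$ by $pI$, and each later block maps to the next by $I$. Two blocks map to $V_{s+1,0}$:

$$V_{s,j}\ \text{ by }\ \frac{ee^T+\sigma_{s+1}\sigma_s^T}N,\qquad V_{s,0}\ \text{ by }\ p\,\frac{\beta^jee^T-\beta_s^j\sigma_{s+1}\sigma_s^T}N .$$

This defines a stochastic matrix.

On receiving query $s$, choose $\sigma_s$ orthogonal to $e$ and to all stage-$s$ blocks of the first $s$ right-hand sides. A vertex of the resulting polytope satisfies $\|\sigma_s\|_2^2\ge N-k(j+1)-1$. Answer with the solution $u$ and its product for the matrix in which $\sigma_l=0$ for all $l>s$.

This answer remains correct after the later choices. Indeed, the terms added later act on $u$ only through the numbers

$$\sigma_l^Tu_{l,j}-p\beta_l^j\sigma_l^Tu_{l,0},\qquad s\le l\le k .$$

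For $l=s$ this number vanishes by forward substitution along the stage. For $l>s$ both terms vanish, because each block $u_{l,i}$ is a combination of $e$ and the stage-$l$ blocks of right-hand side $s$.

No answer depends on $\sigma_{k+1}$, so we may take $\sigma_{k+1}=\pm\sigma$ for a balanced sign vector $\sigma$. By forward substitution, the two PageRank vectors are at distance

$$2\alpha\prod_{s=1}^k\Big(\alpha p\,(\alpha^j-\beta_s^j)\frac{\|\sigma_s\|_2^2}N\Big).$$

Halve this, use $\beta_s\le\beta$, and let $N\to\infty$. $\square$

## 5. Computational cost.

Since $\kappa\le\rho$, both $\Delta$ and $\gamma k\epsilon/2$ are at most $k\log(1/\kappa)$. Consider either of the classes in Theorems 3.3 and 4.3. Up to rounding, the least number of solves that guarantees error $\tau$ is then

$$\frac{\log(1/\tau)+O(\log\log(1/\tau))}{\log(1/\kappa)}\qquad(\tau\to0),$$

uniformly in $\alpha$ and $\beta$.

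For fixed $\beta$ and $\alpha\to1$,

$$\frac{\log\rho}{\log\alpha}\to\frac1{1-\beta},\qquad\frac{\log\kappa}{\log\alpha}\to\frac{1+\beta}{1-\beta}.$$

A solve with $\beta=1/2$ therefore does the work of two power steps in the original scheme, and of three in an optimal span method. For $\alpha=0.99$, the factor $\rho^k$ reaches $10^{-7}$ at $k=798$, and $\kappa^k$ reaches it at $k=535$.

For fixed $\beta>0$, take $j=\lceil\log\epsilon/\log\beta\rceil$ in Proposition 4.4. The factor per solve becomes $1-(j+O(1))\epsilon$. So a deterministic algorithm with arbitrary right-hand sides can save at most a further factor $O(\log(1/\epsilon))$.

These figures count exact solves. They apply, for example, when a factorization of $I-\beta P^T$ is available. They do not imply a saving in matrix-vector products when the inner problems are solved by Richardson iteration. Algorithm 2 requires a linear program in $n^2$ unknowns, and its purpose is to show what the data determine.

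## 6. Conclusions.

For $\alpha\ge1/2$ we have determined, up to absolute constants, the smallest worst-case error that a linear method can reach with $k$ exact inner solves. A short modification of the inner/outer iteration attains it. For fixed $0<\beta<\alpha$, no linear method is order-optimal among all span methods, since fitting a Markov chain to the data gains a factor of order $\sqrt k$.

Three questions remain open. Theorems 4.2 and 4.3 differ by a factor $\sqrt{\log k}$. We do not know whether the constant in Theorem 4.2 can be made independent of $\alpha$ and $\beta$. Nor do we know whether nonlinear right-hand sides can achieve the logarithmic saving that Proposition 4.4 allows.
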